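# Causal Clustering for 1-Factor Measurement Models in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal inference about latent variables begins by deciding which measured indicators belong to which latent. Kummerfeld and Ramsey proved that their FindOneFactorClusters (FOFC) algorithm is sound and complete for the pure clusters among $n$ indicators, using on the order of $n^4$ exact tetrad tests. We first show that, under the same assumptions, fewer than $3n^2/2$ tests suffice, and that this order is optimal. We then give a randomized algorithm that works from data and is asymptotically faster than writing down the covariance matrix. For a fixed tetrad margin and bounded kurtosis, it is sound and complete with $O(\log n)$ samples and $O(n^{2\omega/3+\delta})$ time, for every $\delta>0$. Here $\omega$ is the matrix multiplication exponent, so the recent bound $\omega\le 9/4$ gives $O(n^{3/2+\delta})$. The correlation matrix need not be sparse, low-rank or tree-structured. Within the same bounds, the algorithm also recovers clusters and their correlated errors in models where every indicator is impure and FOFC returns nothing.

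## 1. INTRODUCTION

Anxiety, reading ability and the activity of a biological pathway are all studied through indicators that reflect them imperfectly. An investigator who wants to relate such quantities must first learn which indicators share a latent cause, and which are contaminated by other influences. When indicators are collected automatically and in large numbers, the cost of this step matters.

BuildPureClusters [19] solves the problem using vanishing tetrad constraints. Kummerfeld and Ramsey [13] introduced the faster FOFC and proved it sound and complete, allowing nonlinear and cyclic relations among the latents. Their theorem assumes exact tests, and the search examines all quartets in the worst case. Recent work on nonlinear models changes the test but keeps this search [15].

The closest later result is that of Bing, Bunea and Wegkamp [3]. For factor models with uncorrelated errors, they characterize replicate indicators by proportional rows of the correlation matrix and prove finite-sample guarantees. We use the same criterion. Their procedure scores every pair of rows, which takes cubic time directly, or an $n\times n$ matrix product for their Euclidean score. Dependence thresholding [12] also starts from all pairwise statistics. So does sparse plus low-rank decomposition [4], which can accommodate correlated errors. The method of [22] has iterations of linear cost, but they optimize a nonconvex objective.

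Subquadratic algorithms are known for finding a few large correlations among many small ones [21, 11, 1], and have been applied to sparse estimation [9]. They do not directly solve our problem. All our correlations may be large, and whether two indicators belong together depends on their correlations with every other indicator.

This paper strengthens the theorem of [13] in three ways.

1. *InsertAndRefine* returns FOFC's clusters under the same assumptions, with fewer than $3n^2/2$ tetrad tests (Theorem 2).
2. *FindClustersByProjection* (FCP) returns them from $O(\log n)$ samples in time $O(n^{2\omega/3+\delta})$, for a fixed margin and kurtosis bound (Theorem 5). This is the main result. The exponent can be taken below $1.582$ by [2], and arbitrarily close to $3/2$ by [17, 14].
3. FCP tolerates a bounded number of impurities *per indicator*. When the clusters are large enough, it recovers the impure members and locates their correlated errors, thereby describing every pure submodel (Theorem 6).

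Section 5 shows that the number of tests in item 1 and the number of samples in item 2 have the optimal order in $n$. It also shows that a smaller time exponent would improve on the algorithms of [11, 1] for the light bulb problem.

### 1.1 Structural Equation Models

Let $\mathbf O$ index $n\ge5$ indicators $X_a$ with correlation matrix $R=(r_{ab})$. They are the measured variables of a structural equation model, in which each variable is a function of its parents and an error term. Both algorithms compute properties of $R$ alone. The model is needed only to interpret their output, and the equations among the latents may be nonlinear or cyclic.

### 1.2 Pure 1-Factor Measurement Models

A set $\mathbf M\subseteq\mathbf O$ with at least three members is a *pure cluster* if there is a latent $L$ such that each member of $\mathbf M$ has zero partial correlation with every other indicator given $L$. Under the assumptions of [13], these are its 1-separable clusters of size at least three. As in the correctness proof there, purity is relative to all of $\mathbf O$.

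This requirement is demanding. Suppose each latent has eight indicators, and the indicators are matched into pairs with correlated errors. Then there is no pure cluster, although deleting one member of each pair leaves a pure submodel. The next section defines a notion of cluster that covers such models.

## 2. TETRAD CONSTRAINTS

For distinct $a,b,x,y\in\mathbf O$, write
$$t(ab|xy)=r_{ax}r_{by}-r_{ay}r_{bx}.$$
A *tetrad test* reports whether one such quantity is zero. A set of at least three indicators is *swappable* if every tetrad with at least three variables in the set vanishes. We use the following published result only to interpret our output in the setting of [13].

**THEOREM 1 (KUMMERFELD AND RAMSEY [13, THEOREMS 4–6]).** *Assume that the indicators are linear in their latent parents, that their correlations and partial correlations given other indicators are nonzero, and that tetrads vanish only when the graph entails it. Then the pure clusters are the swappable sets, and FOFC with exact tests returns the maximal ones.*

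For an integer $s\ge0$, define
$$\operatorname{gap}_s(a,b)=\min_{|E|\le s}\ \max_{x,y\notin E\cup\{a,b\}}|t(ab|xy)|,$$
where an empty maximum is zero. Call $a$ and $b$ *$s$-parallel* if $\operatorname{gap}_s(a,b)=0$. Their rows of $R$ are then linearly dependent once columns $a$, $b$ and at most $s$ others are deleted. An *$s$-cluster* is a connected component, of size at least three, of the graph of $s$-parallel pairs.

A pair $W=\{x,y\}$ is a *witness* for $\{a,b\}$ if $t(ab|xy)\ne0$.

**LEMMA 1.** *Suppose all correlations are nonzero.*

*(a) Let $W$ be a witness for $\{a,b\}$ and let $c\notin\{a,b\}$. Form $W_a$ and $W_b$ by replacing $c$ in $W$, if it occurs, by $a$ and by $b$ respectively. Then $W_b$ is a witness for $\{a,c\}$, or $W_a$ is a witness for $\{b,c\}$.*

*(b) Being equal or 0-parallel is an equivalence relation. The 0-clusters are exactly the maximal swappable sets.*

PROOF. (a) If $c\notin W=\{x,y\}$, then $r_{ax}/r_{ay}\ne r_{bx}/r_{by}$, so $r_{cx}/r_{cy}$ differs from one of these ratios. If $W=\{c,y\}$, then $r_{ac}r_{by}\ne r_{ay}r_{bc}$, so $r_{ab}r_{cy}$ differs from one of these products. Each case gives the claim.

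(b) Part (a) gives transitivity. A tetrad with three variables in one class has two of them on the same side, so it vanishes. Conversely, let $a,b,c$ lie in a swappable set. Then $t(ab|cx)=0$ for every other $x$. Hence $r_{ax}/r_{bx}$ is constant over $x\notin\{a,b\}$, and $a,b$ are 0-parallel. □

Thus $s=0$ is the problem solved by FOFC. The example of Section 1.2 calls for $s=2$.

## 3. ALGORITHMS

InsertAndRefine adds indicators one at a time, using partition refinement in the manner of [18]. It keeps the 0-parallel classes of the current submatrix, along with a witness for every separated pair. A stored witness lets a single test rule out one of two candidate classes for a new indicator.

**Algorithm 1: InsertAndRefine**

Start with a set $S$ of three indicators, forming one class. For each further indicator $c$:

1. *Refine.* In each class choose a member $a$. For every other member $b$, test $t(ab|cx)$ for one $x\in S\setminus\{a,b\}$. Split off $a$ together with the members whose tetrad vanishes, and repeat on the rest. Record witnesses for the newly separated pairs.
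2. *Eliminate.* Choose one representative per class. While two representatives $a,b$ remain, take their witness $W$ and test whether $W_b$ is a witness for $\{a,c\}$. If it is, drop $a$. Otherwise drop $b$.
3. *Confirm.* For the survivor $a$, fix $x\in S\setminus\{a\}$ and test $t(ca|xy)$ for all $y\in S\setminus\{a,x\}$. Put $c$ in the class of $a$ if all these tetrads vanish, and in a new class otherwise. Record witnesses for $c$, and add $c$ to $S$.

Return the classes of size at least three.

FCP cannot afford to compare all pairs, or even to compute $R$. It gives each indicator a few short *fingerprints*, and finds similar fingerprints by hashing.

To see the idea, represent the indicators by vectors $u_x$ whose inner products are proportional to the estimated correlations. Two vectors $v,v'$ can have almost the same inner product with every $u_x$ while being far apart. Now subtract from each its projection onto the polytope $\{z:|\langle z,u_x\rangle|\le\tau\text{ for all }x\}$. The remainders are close in Euclidean distance, and they preserve every inner product to within $\tau$. They are the fitted values of a lasso regression [20].

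We modify this construction twice. First, the bound $\tau$ depends on the position of $x$ in a random ordering, which allows violated constraints to be found by fast correlation search. Second, whenever a violated constraint is found, the computation branches between enforcing it and deleting it. Each indicator thereby guesses its exceptional columns without knowing which indicator it will be matched with.

**Algorithm 2: FindClustersByProjection**

The inputs are the data, $s$, a margin $\gamma$, a kurtosis bound $\kappa$, and $\delta$. The numerical parameters are specified in the proof of Theorem 5.

1. Compute short vectors $p_a$ with $\langle p_a,p_x\rangle\approx r_{ax}$ (Lemma 2).
2. For each $a$, and each $\alpha$ in a grid on $[-1,1]$, compute fingerprints $(w,F)$ of $\alpha p_a/2$ (Theorem 4). Here $F\ni a$ is the set of deleted columns.
3. Hash the vectors $w$. Join the owners of two colliding fingerprints if one has $\alpha=1$ and $|F\cup F'|\le s+2$.
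4. Return the connected components of size at least three.

## 4. CORRECTNESS

We treat InsertAndRefine first. We then prove two general theorems about vectors, from which the soundness and completeness of FCP follow.

### 4.1 Definitions and Assumptions

Time counts arithmetic operations, square roots, comparisons and random draws. For every $\eta>0$, two $m\times m$ matrices can be multiplied in time $O(m^{\omega+\eta})$, where $2\le\omega\le3$. Implied constants may depend on $\eta$ or $\delta$, and on nothing else. The Euclidean norm is written $|\cdot|$.

Samples are independent and identically distributed. Every standardized indicator has fourth moment at most $\kappa$. Means and variances are unknown.

We say that $R$ has *$s$-margin* $\gamma$ if each $\operatorname{gap}_s(a,b)$ is either zero or at least $\gamma$. Every correlation matrix has some positive margin. For $s=0$, the condition asks for one tetrad of size $\gamma$ per nonparallel pair. Other nonzero tetrads may be arbitrarily small.

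### 4.2 Theorems and Proofs

**THEOREM 2 (QUADRATICALLY MANY TESTS SUFFICE).** *If all correlations are nonzero, InsertAndRefine returns the 0-clusters in $O(n^2)$ time with fewer than $3n^2/2$ tetrad tests. Under the assumptions of Theorem 1, its output is exactly the set of maximal pure clusters.*

PROOF. Suppose the classes and witnesses are correct for $S$, where $|S|=j$. We apply Lemma 1 within $S\cup\{c\}$.

If $a,b$ are 0-parallel within $S$, then $r_{ax}/r_{bx}$ is constant on $S\setminus\{a,b\}$. They therefore remain 0-parallel exactly when $t(ab|cx)=0$, for any one such $x$. So Refine is correct, and any such $\{c,x\}$ is a witness for a newly separated pair.

By Lemma 1(a), every representative dropped in Eliminate has a known witness separating it from $c$. Confirm decides whether the survivor is 0-parallel to $c$, and supplies a witness if it is not. By transitivity, $c$ is placed correctly.

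Suppose $c$ is separated from a representative $a$, and $a'$ is another member of its class. Since $\{a,a'\}$ has no witness, Lemma 1(a) converts the witness for $\{a,c\}$ into one for $\{a',c\}$ without a test. This restores the invariant.

If Refine produces $h$ classes, exactly $j-h$ of its tests report zero. Eliminate uses $h-1$ tests and Confirm uses $j-2$. Each remaining test separates a pair for the first time. The total is at most
$$\sum_{j=3}^{n-1}(2j-3)+\binom n2=(n-1)(n-3)+\binom n2<\frac32n^2.$$
Each witness is recorded once, in constant time. The last claim follows from Lemma 1(b) and Theorem 1. □

The next theorem adapts the method of Valiant [21], Karppa, Kaski and Kohonen [11], and Alman [1]. The amplification and the two uses of matrix multiplication come from that work. We give a proof because we need to list large inner products for every query at once without increasing the exponent.

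**THEOREM 3 (LISTING LARGE INNER PRODUCTS).** *For every $\eta\in(0,1/10]$ there is an integer $K\ge4$ with the following property. Take at most $m$ query vectors and $m$ column vectors in the unit ball of $\mathbb R^d$, and numbers $\tau,\xi\in(0,1/2]$ and $\Delta\ge1$. Suppose each query $y$ has at most $\Delta$ columns $u$ with $|\langle y,u\rangle|>\tau^K$. Then, with probability at least $1-\xi$, all pairs with $|\langle y,u\rangle|\ge\tau$ can be listed in time*
$$O\big(m^{2\omega/3+3\eta}\,\Delta^2d\,\tau^{-O(1)}\log(1/\xi)\big).$$

PROOF. Pad with zero vectors so that there are $m=g^3$ of each kind, with $g\ge2$. Put $\sigma=\tau^K$. Call a pair *heavy* if its absolute inner product is at least $\tau$, and *light* if it is at most $\sigma$.

*Amplification.* By the Johnson–Lindenstrauss lemma, a Gaussian projection to dimension $d'=O(\sigma^{-2}\log g)$ preserves all inner products to within $\sigma$, with probability at least $9/10$. Write $\tilde y,\tilde u$ for the images. Heavy pairs now have absolute inner product at least $\tau/2$, and light pairs at most $2\sigma$.

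Let $\rho=\tau/(4\sigma)$, so that $\sigma^{-(1-3/K)}\le\rho\le\sigma^{-1}$. Let $q$ be the least integer with $\rho^{2q}\ge4g$. Then $d'/q=O(\sigma^{-2}\log(1/\sigma))$. Since $\sigma\le2^{-K}$, a sufficiently large $K$, depending only on $\eta$, ensures that
$$e(1+d'/q)\le\sigma^{-2-\eta}\le\rho^{2(1+\eta)}.$$
The monomials of degree $q$, weighted by square roots of multinomial coefficients, define a map $\psi$ with $\langle\psi(y),\psi(u)\rangle=\langle\tilde y,\tilde u\rangle^q$. Its dimension is
$$D=\binom{d'+q-1}{q}\le\big(e(1+d'/q)\big)^q\le(4g\rho^2)^{1+\eta}.$$

*Testing groups.* Divide the queries into $g^2$ groups of size $g$, and do the same for the columns. Give every vector an independent random sign $\zeta$. For each group $A$, put
$$\Psi_A=\sum_{y\in A}\zeta_y\,\psi(y)\psi(y)^{\mathsf T}.$$
For a query group $A$ and a column group $B$,
$$\operatorname{tr}(\Psi_A\Psi_B)=\sum_{y\in A,\,u\in B}\zeta_y\zeta_u\langle\tilde y,\tilde u\rangle^{2q}.$$
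Consider the event that this sum has absolute value at least $(\tau/2)^{2q}$.

If all pairs are light, Chebyshev's inequality bounds its probability by $g^2\rho^{-4q}\le1/16$. If some $(y,u)$ is heavy, its probability is at least $1/4$. Indeed, with the other signs fixed, one choice of $\zeta_u$ makes the coefficient of $\zeta_y$ large enough, and then one choice of $\zeta_y$ makes the whole sum large enough.

Repeat with fresh signs $O(\log m)$ times, and flag $(A,B)$ if the event occurs in at least an eighth of the trials. By Hoeffding's inequality, with probability at least $19/20$, every group pair containing a heavy pair is flagged and no entirely light group pair is flagged.

Each $\Psi_A$ is the product of a $D\times g$ and a $g\times D$ matrix. All the traces together are the product of a $g^2\times D^2$ and a $D^2\times g^2$ matrix. Since $\omega\ge2$, both stages cost $O((g+D)^{2(\omega+\eta)})$ per trial. Including the projection, the monomials and the repetitions, the cost is $O(m^{2\omega/3+3\eta}d\,\sigma^{-O(1)})$.

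*Locating pairs.* Run the group test for two independent, uniformly random partitions of the columns. A column is a *suspect* for $A$ if its group is flagged with $A$ in both partitions. Compare each suspect directly with the $g$ members of $A$, using the original vectors. If the flags are correct, this finds every heavy pair.

At most $g\Delta$ columns form a non-light pair with a member of $A$. Any other column shares a group with one of these with probability at most $g\Delta(g-1)/(m-1)\le\Delta/g$, independently in the two partitions. The expected number of columns whose group meets this set in both partitions is therefore at most $g\Delta+m\Delta^2/g^2\le2g\Delta^2$.

By Markov's inequality, the sum of these counts over all $A$ is at most $20m\Delta^2$ with probability at least $9/10$. With correct flags, this bounds the number of suspects. They are found by scanning the flagged groups of the first partition, of which there are at most $g\Delta$ for each $A$. Finding and checking them costs $O(g^4\Delta^2d)$, and $g^4\le m^{2\omega/3}$.

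Abort a run that exceeds its time bound. A run reports only heavy pairs, and reports all of them with probability at least $7/10$. Take the union of $O(\log(1/\xi))$ runs. □

The next theorem is the central step. It makes no assumption about how many inner products are large. Its proof combines Haugazeau's projection method [7], random sampling of constraints [8, 6], and branching on discarded constraints in the spirit of [16].

**THEOREM 4 (FINGERPRINTS).** *For every $\delta\in(0,1/2]$ there is $c\ge1$ with the following property. Let $\theta\in(0,1/2]$ and let $f\ge1$ be an integer. Take columns $u_x$, $x\in\mathbf O$, and $\ell$ input vectors, all in the unit ball of $\mathbb R^d$. Each input has an owner in $\mathbf O$. In time*
$$O\big((n+\ell)^{2\omega/3+\delta}d^3\theta^{-O(f)}\big)$$
*one can compute $\theta^{-O(f)}$ fingerprints $(w,F)$ for each input. Here $|w|\le1$, and $F\subseteq\mathbf O$ contains the owner and has size at most $f$. With probability at least $1-1/(4n)$, both of the following hold.*

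*(a) Every fingerprint $(w,F)$ of $v$ satisfies $|\langle v-w,u_x\rangle|\le2\theta$ for all $x\notin F$.*

*(b) Let $E$ be any set of size at most $f$ containing the owners of inputs $v$ and $v'$. If $|\langle v-v',u_x\rangle|\le\theta^c$ for all $x\notin E$, then $v$ and $v'$ have fingerprints $(w,F)$ and $(w',F')$ with $F\cup F'\subseteq E$ and $|w-w'|\le3\sqrt\theta$.*

PROOF. Put $\eta=\delta/6$ and $J=\lceil1/\eta\rceil$, and take $K$ from Theorem 3. Order $\mathbf O$ uniformly at random. For $1\le j\le J$, let $U_j$ consist of the first $\lceil n^{j/J}\rceil$ indicators. Set
$$\tau_J=\theta,\qquad\tau_{j-1}=\tau_j^{K+1},\qquad c=(K+1)^{J-1}+1,$$
so that $\theta^c=\theta\tau_1$. Let $\tau(x)=\tau_j$ for the least $j$ with $x\in U_j$. For $F\subseteq\mathbf O$, define the symmetric convex set
$$P_F=\{z:\ |\langle z,u_x\rangle|\le\tau(x)\text{ for all }x\notin F\}.$$

*The search tree.* Fix an input $v$ with owner $a$, and write
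$$H(z)=\{y:\langle v-z,y-z\rangle\le0\}.$$
Nodes are pairs $(z,F)$, and the root is $(v,\{a\})$. A *violator* of a node is an $x\notin F$ with $|\langle z,u_x\rangle|>(1+\theta)\tau(x)$. A node without a violator is a leaf, and yields the fingerprint $(v-z,F)$. Property (a) follows at once.

At any other node, choose one violator $x$. Let $Q$ be the one of the two halfspaces $\{y:\pm\langle y,u_x\rangle\le\tau(x)\}$ that excludes $z$. Create the following children.

- *Enforce:* $(z^+,F)$, where $z^+$ is the projection of $v$ onto $H(z)\cap Q$. Projection onto two halfspaces takes $O(d)$ time.
- *Delete:* $(z,F\cup\{x\})$, provided $|F|<f$.

The optimality condition for projection gives
$$H(z)\cap Q\subseteq H(z^+).\tag{1}$$
Since $H(v)=\mathbb R^d$, it follows that $0\in H(z)$ at every node. This means $\langle v-z,z\rangle\ge0$, and hence $|v-z|^2+|z|^2\le|v|^2\le1$.

The distance from $z$ to $Q$ exceeds $\theta\tau_1=\theta^c$. Since $z^+\in H(z)\cap Q$,
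$$|v-z^+|^2\ge|v-z|^2+|z-z^+|^2\ge|v-z|^2+\theta^{2c}.$$
A path therefore has at most $T=\lfloor\theta^{-2c}\rfloor$ enforcing steps. A leaf is determined by the number of enforcing steps preceding each of its deletions. So the tree has depth at most $T+f$ and at most $(T+2)^f$ leaves.

*Property (b).* In the tree of $v$, follow the path that deletes the chosen violator exactly when it belongs to $E$. Along this path $F\subseteq E$, so each required deletion is available. Every enforced halfspace contains $P_E$. By (1), the leaf satisfies
$$P_E\subseteq H(z),\qquad z\in(1+\theta)P_E.$$
Follow the same rule for $v'$, reaching $(z',F')$. Put $w=v-z$ and $w'=v'-z'$.

The hypothesis gives $v-v'\in\theta P_E$. Therefore
$$v-w'=z'+(v-v')\in(1+2\theta)P_E,$$
and $y=(v-w')/(1+2\theta)$ belongs to $H(z)$. Expanding $\langle w,y-z\rangle\le0$ gives
$$\langle w,w-w'\rangle\le\frac{2\theta}{1+2\theta}\langle w,v-w'\rangle\le4\theta.$$
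Symmetrically, $\langle w',w'-w\rangle\le4\theta$. Adding the two inequalities gives $|w-w'|^2\le8\theta$, which proves (b).

*A property of the ordering.* For a suitable $\Delta=O((d+f)n^\eta\log n)$ with $\Delta\ge|U_1|$, the following holds with probability at least $1-1/(8n)$:

> (∗) For all $j\ge2$, all $z\in\mathbb R^d$ and all $|F|\le f$, if $|\langle z,u_x\rangle|\le\tau_j^K$ throughout $U_{j-1}\setminus F$, then this inequality fails for at most $\Delta$ members of $U_j$.

To prove it, condition on the set $U_j$. Halfspaces have VC dimension $d+1$, so by Sauer's lemma they cut out at most $(n+1)^{d+1}$ subsets of the columns. Hence there are at most $(n+1)^{2d+2+f}$ sets of the form
$$\{x\in U_j:|\langle z,u_x\rangle|>\tau_j^K\}\setminus F.$$
The set $U_{j-1}$ is a uniform sample containing at least a fraction $1/(2n^\eta)$ of $U_j$. It misses a given set of size at least $\Delta-f$ with probability at most $\exp(-(\Delta-f)/(2n^\eta))$. A union bound proves (∗).

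*Finding violators.* Grow all the trees together, one depth at a time. Examine the current nodes against $U_1,U_2,\dots,U_J$ in turn, setting a node aside as soon as a violator is found.

A node that reaches stage $j\ge2$ has no violator in $U_{j-1}$. It thus satisfies $|\langle z,u_x\rangle|\le2\tau_{j-1}\le\tau_j^K$ on $U_{j-1}\setminus F$. By (∗), the vectors $z$ of these nodes and the columns in $U_j$ meet the hypothesis of Theorem 3 with $\tau=\tau_j$. At stage 1 they do so because $|U_1|\le\Delta$. One call to Theorem 3 then lists all their inner products of absolute value at least $\tau_j$. These include all their violators in $U_j$.

There are at most $J(T+f+1)$ calls, each with $m\le n+\ell(T+2)^f$. Give each call fresh randomness and failure probability $1/(8nJ(T+f+1))$. The total time is
$$O\big((n+\ell)^{2\omega/3+5\eta}d^3\theta^{-O(f)}\log^3n\big),$$
which is within the stated bound. □

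The passage from samples to vectors is a standard truncation argument.

**LEMMA 2.** *Let $0<\varepsilon\le1$. From $N=O(\kappa^2\varepsilon^{-6}\log n)$ samples, in time $O(nN)$, one can compute vectors $p_a\in\mathbb R^d$ with $d\le N$ such that, with probability at least $1-1/(4n)$,*
$$|\langle p_a,p_x\rangle-r_{ax}|\le\varepsilon\quad\text{for all }a,x\in\mathbf O.$$

PROOF. Take differences of disjoint pairs of samples. These have mean zero, correlation matrix $R$, and kurtosis at most $(\kappa+3)/2\le2\kappa$. Write their coordinates as $\sigma_aZ_a$, where $\mathbb EZ_a^2=1$. Median-of-means estimates of the variances from $O(\kappa\varepsilon^{-2}\log n)$ differences satisfy $|\sigma_a/\hat\sigma_a-1|\le\varepsilon/16$ for all $a$, with probability at least $1-1/(8n)$. Condition on such estimates.

For a fresh difference, let $Y_a$ be $\sigma_aZ_a/\hat\sigma_a$ clipped to $[-h,h]$, where $h=16\sqrt{2\kappa}/\varepsilon$. Clipping is 1-Lipschitz, so
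$$\|Y_a-Z_a\|_{L^2}\le\varepsilon/16+\sqrt{2\kappa}/h=\varepsilon/8.$$
By Cauchy–Schwarz, $|\mathbb EY_aY_x-r_{ax}|\le\varepsilon/2$. Let $p_a$ list the values $Y_a/\sqrt d$ over $d=O(h^4\varepsilon^{-2}\log n)$ fresh differences. Hoeffding's inequality and a union bound complete the proof. □

**THEOREM 5 (FCP IS SOUND AND COMPLETE).** *For every $\delta\in(0,1]$ there is a constant $C$ with the following property. Let $s\ge0$ and $\gamma\in(0,1/2]$, and let the indicators have any joint distribution with kurtosis at most $\kappa$. Using at most*
$$(\kappa/\gamma)^C\log n\ \text{ samples}\qquad\text{and}\qquad(\kappa/\gamma)^{C(s+1)}\,n^{2\omega/3+\delta}\ \text{ time},$$
*FCP computes the connected components of an implicitly represented graph $G$ on $\mathbf O$. With probability at least $1-1/n$:*

*(a) Every $s$-parallel pair is an edge of $G$.*

*(b) Every edge $\{a,b\}$ has a certificate: a set $E_{ab}$ of size at most $s$ such that $|t(ab|xy)|<\gamma$ for all $x,y\notin E_{ab}\cup\{a,b\}$. It can be retrieved in time $\gamma^{-C(s+1)}n^{1/4}$.*

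*Consequently, if $R$ has $s$-margin $\gamma$, then FCP outputs $\mathbf M$ if and only if $\mathbf M$ is an $s$-cluster. If in addition $s=0$ and the assumptions of Theorem 1 hold, then FCP outputs $\mathbf M$ if and only if $\mathbf M$ is a maximal pure cluster.*

PROOF. Take $c$ from Theorem 4 with $\delta/2$ in place of $\delta$. Set
$$\theta=(\gamma/3000)^2,\qquad\varepsilon=1/\lceil\theta^{-c}\rceil,\qquad f=s+2.$$
Obtain the vectors $p_a$ from Lemma 2. Use columns $u_x=p_x/2$. Use inputs $v_{a,\alpha}=\alpha p_a/2$, owned by $a$, where $\alpha$ ranges over the multiples of $\varepsilon$ in $[-1,1]$. All these vectors lie in the unit ball, and
$$|4\langle v_{a,\alpha},u_x\rangle-\alpha r_{ax}|\le\varepsilon.\tag{2}$$
Apply Theorem 4. Each indicator receives $\gamma^{-O(s+1)}$ fingerprints. Their total number $m$ is at least $n/\varepsilon$.

*Hashing.* We use locality-sensitive hashing [10] with random hyperplanes [5]. One bit of $w$ is the sign of the inner product of $(w,1)$ with a standard Gaussian vector. The bits of $w$ and $w'$ differ with probability $\phi/\pi$, where $\phi$ is the angle between $(w,1)$ and $(w',1)$. Radial projection from $\{(w,1):|w|\le1\}$ to the unit sphere scales lengths by a factor between $1/2$ and $1$, and maps segments to great-circle arcs. Thus
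$$|w-w'|/2\le\phi\le|w-w'|.$$

A signature consists of $\lceil100\pi\gamma^{-1}\ln m\rceil$ independent bits. Vectors at distance at least $\gamma/10$ share a signature with probability at most $m^{-5}$. Vectors at distance at most $\gamma/1000$ share one with probability at least $m^{-1/5}/2$.

Build $\lceil10m^{1/5}\ln m\rceil$ independent tables of signatures. By a union bound, with probability at least $1-1/(2n)$, no pair of the first kind ever collides and every pair of the second kind collides in some table.

Join distinct $a,b$ in $G$ if a fingerprint $(w,F)$ of $v_{a,1}$ collides with a fingerprint $(w',F')$ of some $v_{b,\alpha}$ and $|F\cup F'|\le s+2$, or if the same holds with $a,b$ exchanged. From now on assume that Lemma 2, Theorem 4 and the hashing all succeed. This has probability at least $1-1/n$.

*Completeness.* Let $a,b$ be $s$-parallel. Their rows are linearly dependent outside a set $E\supseteq\{a,b\}$ of size at most $s+2$. After exchanging them if necessary, $r_{ax}=\alpha_0r_{bx}$ for all $x\notin E$, with $|\alpha_0|\le1$.

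Let $\alpha$ be the grid point nearest $\alpha_0$. By (2),
$$|\langle v_{a,1}-v_{b,\alpha},u_x\rangle|\le3\varepsilon/4\le\theta^c\qquad(x\notin E).$$
Theorem 4(b) supplies fingerprints with $F\cup F'\subseteq E$ at distance at most $3\sqrt\theta=\gamma/1000$. They collide, which proves (a).

*Soundness.* Suppose $(w,F)$ and $(w',F')$ define an edge $\{a,b\}$, with $a$ owning the fingerprint of scale 1. Then $|w-w'|<\gamma/10$. Put $e_x=r_{ax}-\alpha r_{bx}$. For $x\notin F\cup F'$, Theorem 4(a) and (2) give
$$|e_x|\le4(\gamma/10+4\theta)+2\varepsilon<\gamma/2.$$
Since $t(ab|xy)=e_xr_{by}-e_yr_{bx}$, we have $|t(ab|xy)|<\gamma$ whenever $x,y\notin F\cup F'$. Both $a$ and $b$ belong to $F\cup F'$, so $E_{ab}=(F\cup F')\setminus\{a,b\}$ is a certificate. Comparing the signatures belonging to $a$ and $b$, table by table, retrieves it within the stated time. This proves (b).

*Computing the components.* The graph may have quadratically many edges, so we do not list them. In each table, file each fingerprint $(w,F)$ under the key $(\text{signature},I)$ for every $I\subseteq F$. For each key and each $i\le s+2$, form two lists from the fingerprints filed under it:

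- those with $\alpha=1$ and $|F|=i$;
- those with $|F'|\le s+2-i+|I|$.

A member of the first list and a member of the second satisfy $|F\cup F'|\le s+2$. Their owners are therefore equal or adjacent. If both lists are nonempty, all their owners lie in one component, and we connect them by a star. Every edge of $G$ is covered in this way, by taking $I=F\cap F'$. So the union of the stars has the same components as $G$.

Hashing, sorting and graph search cost $(\kappa/\gamma)^{O(s+1)}n^{6/5}\log^{O(1)}n$. Together with Lemma 2 and Theorem 4, this gives the stated bounds. A run that exceeds them is aborted.

If $R$ has $s$-margin $\gamma$, then (a) and (b) show that $G$ is exactly the graph of $s$-parallel pairs. The last assertion follows from Lemma 1(b) and Theorem 1. □

We now give the causal meaning of the case $s>0$. This argument does not use Theorem 1. Write the standardized indicators as
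$$X=\Lambda L+e,\qquad\operatorname{Cov}(L,e)=0,$$
where the latents are standardized with correlation matrix $\Phi$, and $\operatorname{Cov}(e)=\Omega$. Linear edges between indicators are covered by passing to this reduced form.

Call distinct $a,x$ *partners* if $\Omega_{ax}\ne0$. Let $\mathbf M_j$ be the set of indicators that load only on $L_j$, and write $\lambda_a$ for the loading of such an indicator. The pure submodels are the subsets of $\bigcup_j\mathbf M_j$ that contain no two partners.

**THEOREM 6 (FCP RECOVERS IMPURE CLUSTERS).** *Let $0<\beta\le1/2$ and $0<\gamma\le\beta^5$. Suppose that:*

1. *The least eigenvalue of $\Phi$ is at least $\beta$. Nonzero loadings and nonzero off-diagonal entries of $\Omega$ have absolute value at least $\beta$.*
2. *Each indicator has at least one nonzero loading and at most $k$ partners.*
3. *Each $\mathbf M_j$ has at least $4k+3$ members.*
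4. *Any two indicators that both load on several latents have $\operatorname{gap}_{2k}\ge\gamma$. (This is vacuous in a 1-factor measurement model.)*

*Then, with probability at least $1-1/n$, FCP with $s=2k$ outputs exactly the sets $\mathbf M_j$. All partners of their members can also be found within the bounds of Theorem 5, for a suitable $C$.*

PROOF. Work on the event of Theorem 5. Two members of $\mathbf M_j$ have proportional rows after their own columns and those of their partners are deleted. They are therefore adjacent in $G$.

Now let $a\in\mathbf M_1$ and $b\notin\mathbf M_1$. Put $h=\Phi\Lambda_b^{\mathsf T}$, where $\Lambda_b$ is row $b$ of $\Lambda$. Let $z$ be $\Lambda_b^{\mathsf T}$ with $h_1$ subtracted from its first coordinate. Then $z\ne0$ and $(\Phi z)_j=h_j-\Phi_{1j}h_1$. In particular $(\Phi z)_1=0$. Each nonzero $z_j$ with $j\ne1$ has absolute value at least $\beta$, so
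$$\beta|z|^2\le z^{\mathsf T}\Phi z\le\max_{j\ne1}|(\Phi z)_j|\sum_{j\ne1}|z_j|\le\max_{j\ne1}|(\Phi z)_j|\,\frac{|z|^2}{\beta}.$$
Thus $|h_j-\Phi_{1j}h_1|\ge\beta^2$ for some $j\ne1$.

Given any $E$ of size at most $2k$, exclude $E$, the indicators $a,b$, and their partners. At most $4k+2$ indicators are excluded, so some $x\in\mathbf M_1$ and $y\in\mathbf M_j$ remain. For these,
$$|t(ab|xy)|=|\lambda_a\lambda_x\lambda_y(h_j-\Phi_{1j}h_1)|\ge\beta^5\ge\gamma.$$
So $a,b$ have no certificate and are not adjacent. The same argument applies to every latent. Hence each $\mathbf M_j$ is a component, and by assumption 4 all other indicators are isolated.

It remains to find the partners of $a\in\mathbf M_j$. If $b,y\in\mathbf M_j$ and the four indicators $a,b,x,y$ are distinct, then
$$\Omega_{bx}=\Omega_{ay}=\Omega_{by}=0\quad\Longrightarrow\quad t(ab|xy)=\Omega_{ax}\lambda_b\lambda_y.\tag{3}$$

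Retrieve $E_{ab}$ for any $k+1$ other members $b$ of $\mathbf M_j$. Let $x$ be a partner of $a$. One of these $b$ is neither $x$ nor a partner of $x$. Choose $y\in\mathbf M_j$ outside $E_{ab}\cup\{a,b\}$ and outside the partners of $a$ and $b$. By (3), $|t(ab|xy)|\ge\beta^3\ge\gamma$, which forces $x\in E_{ab}$. The certificates thus give at most $2k(k+1)$ candidates, including every partner of $a$.

To check a candidate $x$, choose $S\subseteq\mathbf M_j\setminus\{a,x\}$ of size $4k+1$. Estimate tetrads from the vectors of Lemma 2; the error is at most $6\varepsilon<\beta^3/2$. Let $b\in S$ *vote* for $x$ if the estimate of $|t(ab|xy)|$ exceeds $\beta^3/2$ for at least $2k+1$ of the $4k$ choices $y\in S\setminus\{b\}$.

Consider any $b\in S$ that is not a partner of $x$. If $\Omega_{ax}=0$, then by (3) at most $2k$ choices of $y$ pass the threshold. If $\Omega_{ax}\ne0$, then $a$ has at most $k-1$ partners in $S$, so at least $2k+1$ choices pass. Thus $b$ votes for $x$ exactly when $x$ is a partner of $a$. Such $b$ form a majority of $S$, so the majority decides correctly. The additional time is $(\kappa/\gamma)^{O(k+1)}n^{5/4}$. □

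For fixed $\beta$ and $k$, a 1-factor model satisfying these assumptions has a margin independent of $n$. It may have $\Theta(n)$ latents, and zero correlations are allowed.

## 5. LOWER BOUNDS

One family of models shows the limits of these results. Let $0<\gamma\le1/8$ and $X_a=(L+e_a)/\sqrt2$, where $L$ and the errors are jointly Gaussian with unit variances. In the *null model* they are independent. In *model $\{a,b\}$*, the only change is $\operatorname{Corr}(e_a,e_b)=4\gamma$.

The null model has the single 0-cluster $\mathbf O$. Model $\{a,b\}$ changes only $r_{ab}$, and has $t(ac|bx)=t(bc|ax)=\gamma$ for all other $c,x$. Its single 0-cluster is therefore $\mathbf O\setminus\{a,b\}$. All these models have nonzero correlations and 0-margin $\gamma$, and their tetrads vanish only when entailed.

**THEOREM 7.** *Suppose an algorithm finds the 0-clusters of each of these models with probability at least $2/3$.*

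*(a) If it accesses the model through exact tetrad tests, it makes at least $n(n-1)/24$ tests in expectation on the null model.*

*(b) If it accesses the model through $N$ samples, then $N=\Omega(\gamma^{-2}\log n)$.*

PROOF. (a) With the same random choices, runs on the null model and on model $\{a,b\}$ agree until a test involves $r_{ab}$. The correct outputs differ, so the null run makes such a test with probability at least $1/3$. There are $\binom n2$ pairs, and each test involves four correlations.

(b) By data processing, the Kullback–Leibler divergence of model $\{a,b\}$ from the null model is at most $-\frac12\ln(1-16\gamma^2)\le16\gamma^2$ per sample. The correct output determines $\{a,b\}$. Fano's inequality gives $\frac23\ln\binom n2\le16\gamma^2N+\ln2$. □

Part (a) shows that no rearrangement of FOFC's tests can match the running time of FCP.

The same construction relates the exponent $2\omega/3$ to the *light bulb problem*. There one observes $n$ uniform random signs $e_a$, independent except for one pair with a small constant correlation $4\gamma$, and must find that pair. Add an independent random sign $L$ to all coordinates of each observation. The result has the correlation matrix of model $\{a,b\}$ and kurtosis 2, and its 0-cluster reveals the pair.

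Any exponent below $2\omega/3$ in Theorem 5 would therefore carry over to the light bulb problem. To our knowledge, $2\omega/3$ is the best exponent known there for arbitrarily small constant correlations [11, 1]. This is a reduction, and not an unconditional lower bound on time.

## 6. FUTURE WORK

The results here are theoretical, and we report no experiments. InsertAndRefine has small constants, but its guarantee, like that of FOFC, assumes exact tests. FCP accounts for sampling error, but the constant $C$ in Theorem 5 is very large and the algorithm relies on fast matrix multiplication. It remains open whether the same time exponent is achievable with $O(\gamma^{-2}\log n)$ samples. It would also be useful to reduce the cluster size $4k+3$ in Theorem 6, and to determine whether clusters with two latent parents can be found in subquadratic time.
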